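# Exact recovery of Gaussian mixtures with unknown diagonal covariances by the Beurling-LASSO: the sharp separation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the Beurling-LASSO (BLASSO) of Giard, De Castro and Marteau returns the exact number of components of a Gaussian mixture with unknown diagonal covariances, together with consistent parameters. The sample size grows while the mixture and the smoothing stay fixed. Let $\rho\ge 2$ be the ratio of the largest to the smallest admissible smoothed standard deviation. For mixtures in $\mathbb R^d$ with at most $s$ components, interior to the parameter set, we prove that the worst-case separation needed is

$$\min\Big\{s,\ \sqrt{\rho d},\ \sqrt{\rho\,(1+\ln s/\ln\rho)}\Big\}$$

up to universal constants. The known sufficient separation was of order $\rho\sqrt{\ln(sd)}+\sqrt{d\ln\rho}$. Our lower bound holds even if an oracle tunes the regularization parameter.

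When the number of components is unrestricted and $\rho\to\infty$, the threshold on the line is asymptotic to $\sqrt{2\pi\rho}$. In any fixed dimension, for mixtures with a common covariance, the exact constant in this limit is given by optimal sphere packing densities.

## 1 Introduction

One attraction of the BLASSO is that it does not take the number of mixture components as an input. Giard, De Castro and Marteau [2025] extended it to components with their own unknown diagonal covariances. They proved that, for large samples, its solution has the right number of atoms if the components are separated enough.

Their separation grows linearly with the ratio $u_{\max}/u_{\min}$ of the extreme admissible standard deviations. It is therefore large when little is known about the variances, even if all true components have the same width. We determine how far this condition can be weakened. The ratio can be replaced by its square root and, when there are many components, by nothing smaller.

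### 1.1 Exact recovery by continuous sparse regression

We observe $X_1,\dots,X_n$ i.i.d. with density

$$f^0=\sum_{j=1}^N a_j^0\,\varphi_{(t_j^0,u_j^0)},\qquad N\le s,$$

where $\varphi_{(t,u)}$ is the density of $\mathcal N(t,\operatorname{diag}(u_1^2,\dots,u_d^2))$. The BLASSO fits a nonnegative measure on the parameters $(t,u)$ by penalized least squares. *Exact recovery* means that this measure has $N$ atoms, whose masses and positions converge to the true ones.

The obstruction can be seen heuristically on the line. Put components of unit width at spacing $\Delta$ along an interval of length $\rho$. The penalty shrinks every weight and leaves a small positive residual at each component. A Gaussian of width $\rho$ has correlation about $\rho^{-1/2}$ with each of these $\rho/\Delta$ residuals. When the total $\sqrt\rho/\Delta$ is large, adding this wide Gaussian lowers the objective, although the true components barely overlap.

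### 1.2 Related works

**Sufficient conditions.** Duval and Peyré [2015] showed that exact recovery is governed by the vanishing-derivative precertificate. Poon, Keriven and Peyré [2023] controlled it under a separation in the Fisher–Rao metric. De Castro et al. [2021] applied the BLASSO to location mixtures. For positive Gaussian spikes of known width on the line, suitable sampling schemes need no separation [Duval, 2020]. The closest work is [Giard et al., 2025]. Its sequel [Giard et al., 2026] relates separation to the local convergence of a particle algorithm and studies its effect numerically.

**Necessary conditions.** The precertificate condition is the continuous analogue of the irrepresentable condition for the Lasso [Zhao and Yu, 2006; Wainwright, 2009]. Ferreira Da Costa and Chi [2020] studied the resolution limit for two spikes and translation-invariant kernels. Poon and Peyré [2019] found numerically that the precertificate can degenerate when two Gaussians with unknown variances collide.

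**Positioning.** These resolution limits concern nearby spikes, whereas our main examples have components arbitrarily many standard deviations apart. Our bounds concern one estimator. For the statistical role of separation in location mixtures, see [Nguyen et al., 2026; Gassiat and Naulet, 2026].

### 1.3 Contributions

- We find the separation threshold for exact recovery, up to universal constants, for all $s\geq2$, $d\geq1$ and $\rho\ge2$.
- The upper bound rests on a dimension-free Kraft-type inequality for separated Gaussians with arbitrary diagonal covariances.
- For an unrestricted number of components, we find the exact constant as $\rho\to\infty$. This covers all mixtures if $d=1$, and mixtures with a common covariance if $d\geq 2$ is fixed.

**Theorem 1.1 (Separation threshold, informal result).** *Let $\rho\ge2$. Separation at least $CM$ guarantees exact recovery of mixtures with at most $s$ interior components, where*

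$$M=M(s,d,\rho):=\min\Big\{s,\ \sqrt{\rho d},\ \sqrt{\rho\,(1+\ln s/\ln\rho)}\Big\}.\tag{1}$$

*Some such mixture with separation at least $cM$ is not exactly recovered on a large enough search set, whatever the regularization parameter. Here $c,C>0$ are universal.*

**Comparison with the state of the art.** Theorem 5.1 and Corollary 6.1 of [Giard et al., 2025] assume a smoothing parameter $\tau\le u_{\min}$, so that $\rho\asymp u_{\max}/u_{\min}$. They require separation of order $\rho\sqrt{\ln(sd)}+\sqrt{d\ln\rho}$. The quantity (1) is smaller by a factor of order at least $\sqrt\rho$. It also stays bounded when any one of $s$, $d$, $\rho$ tends to infinity. Their numerical constants are explicit, while we do not compute $c$ and $C$.

**Outline.** Section 2 describes the model and Section 3 states the results. Section 4 gives the upper bound and Section 5 the examples. Section 6 lists open problems. The remaining proofs are in the appendix.

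## 2 Statistical modeling

### 2.1 Model and estimator

Fix $\tau>0$ and $0<u_{\min}<u_{\max}$. Define the smoothed scales $\sigma_k=(u_k^2+\tau^2/2)^{1/2}$, with range $[\sigma_{\min},\sigma_{\max}]$, and put $\rho=\sigma_{\max}/\sigma_{\min}$. We describe a component by the *particle* $x=(t,w)$, where $w_k=\ln\sigma_k$. Particles lie in the convex set

$$\Omega=\mathbb R^d\times[\ln\sigma_{\min},\ln\sigma_{\max}]^d.$$

Let $\phi_\tau$ be the density of $\mathcal N(0,\tau^2I_d)$, and let $\mathbb L$ be the Hilbert space with reproducing kernel $\phi_\tau(\cdot-\cdot)$. Following [Giard et al., 2025], set

$$W(x)=\prod_k(4\pi\sigma_k^2)^{-1/4},\qquad \psi_x=\frac{\phi_\tau*\varphi_{(t,u)}}{W(x)},\qquad \Psi\mu=\int\psi_x\,d\mu(x).$$

For a compact set $\mathcal X\subset\Omega$ and $\kappa>0$, the BLASSO is

$$\min_{\mu\in\mathcal M(\mathcal X)^+}\ \tfrac12\|Y_n-\Psi\mu\|_{\mathbb L}^2+\kappa\|\mu\|_{\rm TV},\qquad Y_n=\frac1n\sum_{i=1}^n\phi_\tau(\cdot-X_i).\tag{$\mathcal P_\kappa$}$$

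For $\vartheta=(\omega_j,x_j)_{j\le N}$, write $\mu_\vartheta=\sum_j\omega_j\delta_{x_j}$. The true parameter is $\vartheta^0=(W(x_j^0)a_j^0,\,x_j^0)_{j\le N}$.

A *target* is a mixture with $N\ge2$ distinct particles in the interior of $\Omega$ and positive weights. A compact set $\mathcal X\subset\Omega$ is *admissible* if its interior contains these particles.

**Definition 2.1 (Exact recovery).** For an open neighborhood $V$ of $\vartheta^0$, let $\mathcal E_n(V)$ be the event that $\mu_\vartheta$ solves $(\mathcal P_\kappa)$ for some $\vartheta\in V$ and some $\kappa>0$. The target is *exactly recoverable* if $\mathbb P(\mathcal E_n(V))\to1$ for every admissible $\mathcal X$ and every $V$.

This definition lets $\kappa$ depend on both the data and the target. Our positive results need no such oracle.

### 2.2 Kernel and semi-distance

For two particles $x,x'$, put

$$z_k=\frac{t_k'-t_k}{\sqrt{\sigma_k^2+\sigma_k'^2}},\qquad \ell_k=w_k'-w_k,\qquad b=\sum_k\ln\cosh\ell_k.$$

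The semi-distance and kernel of [Giard et al., 2025] then read

$$\mathsf d(x,x')^2=|z|^2+b,\qquad K(x,x')=\langle\psi_x,\psi_{x'}\rangle_{\mathbb L}=e^{-\mathsf d(x,x')^2/2}.$$

The *separation* of a target is $\min_{i\ne j}\mathsf d(x_i^0,x_j^0)$. The Fisher–Rao norm is $\|v\|_x^2=\frac12\sum_k(v_{t,k}^2/\sigma_k^2+v_{w,k}^2)$.

All these objects are invariant under coordinatewise translations and dilations. We can therefore move any one particle to $0$, which has zero mean and unit scales.

Unless stated otherwise, $c$ and $C$ denote positive universal constants that may change from line to line.

## 3 Recovery thresholds

For $2\le s\le\infty$, let $\Delta^\star_s$ be the supremum of the separations of the targets with at most $s$ components that are not exactly recoverable. For $s=\infty$, (1) means $M=\sqrt{\rho d}$.

**Theorem 3.1 (Main result: order of the threshold).** *Let $d\ge1$, $2\le s\le\infty$ and $\rho\ge2$. Then $cM\le\Delta_s^\star\le CM$. More precisely:*

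1. *Consider a target with at most $s$ components and separation at least $CM$. Let $\mathcal X$ be admissible, and let $\kappa_n\to0$ with $\sqrt n\,\kappa_n\to\infty$. With probability tending to one, $(\mathcal P_{\kappa_n})$ has a unique solution, of the form $\mu_\vartheta$ with $|\vartheta-\vartheta^0|=O(\kappa_n)$.*
2. *There are at most $s$ interior particles, with a common covariance and separation at least $cM$, and a point $x^*\in\Omega$, with the following property. For any positive weights and any admissible $\mathcal X\ni x^*$, some neighborhood $V$ satisfies*
$$\limsup_n\mathbb P(\mathcal E_n(V))\le\tfrac12.$$
*If $\sqrt n\,\kappa_n\to\infty$, the probability that $(\mathcal P_{\kappa_n})$ has a solution $\mu_\vartheta$ with $\vartheta\in V$ tends to $0$.*

Both statements cover the tuning $\kappa_n\asymp\sqrt{\ln n/n}$ used in [Giard et al., 2025].

We next identify the constant. Let $N_m(L)$ be the largest number of points at mutual distance at least $2$ in a cube of side $L$ in $\mathbb R^m$. The limit $\mathsf c_m=\lim_{L\to\infty}N_m(L)/L^m$ is the optimal center density of sphere packings in $\mathbb R^m$.

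Define $\Delta^\star_{\rm com}$ like $\Delta^\star_\infty$, using only targets whose components share one covariance. The estimator is unchanged and does not know that the covariance is shared.

**Theorem 3.2 (Exact constant).** *For fixed $d$, as $\rho\to\infty$,*

$$\Delta^\star_{\rm com}\sim\sqrt{8\pi\rho}\ \max_{1\le m\le d}\mathsf c_m^{1/m}.$$

*For $d=1$ the restriction to a common covariance can be dropped: $\Delta_\infty^\star\sim\sqrt{2\pi\rho}$.*

The proof is in Appendix E.

**Remark 3.3.** The known densities are $\mathsf c_1=\frac12$, $\mathsf c_2=\frac1{2\sqrt3}$, $\mathsf c_3=\frac1{4\sqrt2}$, $\mathsf c_8=\frac1{16}$ and $\mathsf c_{24}=1$ [Hales, 2005; Viazovska, 2017; Cohn et al., 2017]. The bounds of Cohn and Elkies [2003] give $\mathsf c_m<2^{-m/2}$ for $m\le7$ and $\mathsf c_m<1$ for $m\le23$. We obtain the following values.

| $d$ | 1 | 2 | 3 | 8 | 24 |
|---|---|---|---|---|---|
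| $\lim\Delta^\star_{\rm com}/\sqrt\rho$ | $\sqrt{2\pi}$ | $2.69\ldots$ | $2.81\ldots$ | $\sqrt{4\pi}$ | $\sqrt{8\pi}$ |

## 4 Dual certificates

Outside Appendix A, we now write $x_j$ for the true particles.

### 4.1 The precertificate

For distinct particles, the features $\psi_{x_j}$ and their first partial derivatives are linearly independent (Appendix A). Their span $T$ thus contains a unique $p$ such that $\eta(x)=\langle p,\psi_x\rangle_{\mathbb L}$ satisfies $\eta(x_j)=1$ and $\nabla\eta(x_j)=0$ for all $j$. This *precertificate* has the form

$$\eta=\sum_j\big(\alpha_jK(x_j,\cdot)+\partial_1K(x_j,\cdot)[\beta_j]\big).\tag{2}$$

**Proposition 4.1 (Recovery criterion).** *Let $\mathcal X$ be admissible.*

1. *If $\eta<1$ on $\mathcal X\setminus\{x_j\}_j$ and every $\nabla^2\eta(x_j)$ is negative definite, the conclusion of Theorem 3.1(1) holds.*
2. *If $\eta(x^*)>1$ for some $x^*\in\mathcal X$, both conclusions of Theorem 3.1(2) hold.*

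This is the criterion of Duval and Peyré [2015], combined with the usual noise argument for the Lasso [Zhao and Yu, 2006; Wainwright, 2009]. Appendix A proves it in our setting.

We control derivatives of the kernel through the envelope

$$\bar K(x,x')=\Big(1+|z|^2+\sum_k\tanh^2\ell_k\Big)^3K(x,x').$$

Since $\tanh^2\ell\le2\ln\cosh\ell$, we have

$$K\le\bar K\le Ce^{-\mathsf d^2/4}.\tag{3}$$

**Lemma 4.2 (Comparison with a sum of kernels).** *Let $\chi=\max_i\sum_{j\ne i}\bar K(x_i,x_j)$. There is a universal $\varepsilon_0>0$ such that the following holds when $\chi\le\varepsilon_0$.*

1. *For all $x$, $\big|\eta(x)-\sum_jK(x,x_j)\big|\le C\chi\sum_j\bar K(x,x_j)$.*
2. *Suppose $\sum_{j\ne i}\bar K(x,x_j)\le\varepsilon_0$ for all $x\in\Omega$ with $\mathsf d(x,x_i)\le7$. Then $\eta(x)\le1-\mathsf d(x,x_i)^2/4$ for all $x\in\Omega$ with $\mathsf d(x,x_i)\le1$.*

The proof, in Appendix B, is a dimension-free version of the perturbation argument of [Poon et al., 2023].

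### 4.2 A packing inequality

It remains to bound $\sum_j\bar K(x,x_j)$, a cumulative coherence in the sense of Tropp [2004]. Giard et al. [2025] make each term but one of order $1/s$. We instead use that only few terms can be large at once. As in Kraft's inequality for prefix codes, we attach disjoint cylinders to the particles and add their probabilities.

**Lemma 4.3 (Kraft-type inequality).** *Suppose $\mathsf d(x_i,x_j)\ge\Delta$ for $i\ne j$. Let $z_j,b_j$ be the quantities of Section 2.2 for the pair $(0,x_j)$. Let $1\le R\le\Delta/5$, and let $J$ be a set of indices with $|z_j|\le R$ and $b_j\le\Delta^2/16$. Put*

$$S_j=\{k:\sigma_{jk}<5R/\Delta\},\qquad m_j=|S_j|,\qquad P_j=\prod_{k\in S_j}\frac{c_0\Delta\,\sigma_{jk}}{\sqrt{m_j}},$$

*where $c_0>0$ is a suitable universal constant. Then $S_i\cap S_j\ne\emptyset$ for distinct $i,j\in J$, and $\sum_{j\in J}P_j\le e^{R^2/8}$.*

**Proposition 4.4 (Cumulative coherence).** *For each $\varepsilon>0$ there is $A$, depending only on $\varepsilon$, with the following property. Let $\rho\geq2$, and take at most $s$ particles in $\Omega$ with separation at least $AM$. For $x\in\Omega$, let $j_0$ minimize $\mathsf d(x,x_j)$. Then $\mathsf d(x,x_j)>7$ for $j\ne j_0$, and*

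$$\sum_{j\ne j_0}\bar K(x,x_j)\le\varepsilon.$$

Both results are proved in Appendix C.

*Proof of Theorem 3.1(1).* Apply Proposition 4.4 with a small universal $\varepsilon\le\varepsilon_0$. Taking $x=x_i$ gives $\chi\le\varepsilon$.

Lemma 4.2(2) gives $\eta(x)\le1-\mathsf d(x,x_i)^2/4$ when $\mathsf d(x,x_i)\le1$. In particular, $\nabla^2\eta(x_i)$ is negative definite. At all other points of $\Omega$, Lemma 4.2(1) gives $\eta\le e^{-1/2}+C\varepsilon\le3/4$. Proposition 4.1(1) concludes. ∎

## 5 Well-separated mixtures that are not recovered

**Proposition 5.1 (Three constructions).** *Let $\rho\ge2$. There are universal constants $q_0\ge1$, $m_0$ and $c_1>0$ for which the following configurations exist. Each has interior particles with a common covariance and satisfies $\sup_\Omega\eta>1$.*

1. *If $1\le m\le d$, $q\ge q_0$ and $200q^2\le\rho$: at most $(200q)^m$ particles with separation at least $q\sqrt m$.*
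2. *If $m_0\le m\le d$: at most $e^{m/100}$ particles with separation at least $\sqrt m/7$.*
3. *Two particles with separation $c_1$.*

The first construction is the main one. It packs narrow components under a Gaussian that is wide in $m$ coordinates. The other two handle bounded $\rho$ and bounded $M$. The proof is in Appendix D.

*Proof of Theorem 3.1(2).* By Proposition 4.1(2), it suffices to choose one of these constructions. Put $m_*=\min\{d,1+\ln s/\ln\rho\}$, so that $M=\min\{s,\sqrt{\rho m_*}\}$. Let $\rho_0=(200q_0)^2$.

- If $\rho\ge\rho_0$ and $s\ge\sqrt\rho$, use construction 1 with $q=\sqrt\rho/200$ and $m=\min\{d,\lfloor2\ln s/\ln\rho\rfloor\}$. It has at most $\rho^{m/2}\le s$ particles, and $m\ge m_*/2$.
- If $\sqrt{\rho_0}\le s<\sqrt\rho$, use construction 1 with $m=1$ and $q=s/200$.
- If $\rho<\rho_0$, put $m=\min\{d,\lfloor100\ln s\rfloor\}$. Then $m\ge m_*$, so $M\le\sqrt{\rho_0m}$. Use construction 2 if $m\ge m_0$.

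In all remaining cases $M$ is bounded by a universal constant, and construction 3 applies. ∎

## 6 Discussion and open problems

**Scope of the lower bound.** The lower bound concerns exact recovery. The bounds on local masses and on prediction in [Giard et al., 2025] can use certificates other than (2), so our examples do not exclude them at smaller separations. Our results are asymptotic in $n$, and we do not quantify the sample size needed.

**Other penalties and covariances.** The exponent $1/2$ comes from the weight $W$ and the norm of $\mathbb L$. We have not determined the threshold for other weights, other data fidelity terms or non-diagonal covariances.

**Unequal covariances.** By Theorem 3.1, unequal covariances change the worst-case threshold by at most a constant factor. For $d\ge2$, we do not know whether they change the constant in Theorem 3.2.

## References

- H. Cohn, N. Elkies (2003). New upper bounds on sphere packings I. *Ann. of Math.* 157.
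- H. Cohn, A. Kumar, S. Miller, D. Radchenko, M. Viazovska (2017). The sphere packing problem in dimension 24. *Ann. of Math.* 185.
- Y. De Castro, S. Gadat, C. Marteau, C. Maugis-Rabusseau (2021). SuperMix: sparse regularization for mixtures. *Ann. Statist.* 49.
- V. Duval (2020). A characterization of the non-degenerate source condition in super-resolution. *Inf. Inference* 9.
- V. Duval, G. Peyré (2015). Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.* 15.
- M. Ferreira Da Costa, Y. Chi (2020). On the stable resolution limit of total variation regularization for spike deconvolution. *IEEE Trans. Inform. Theory* 66.
- É. Gassiat, Z. Naulet (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.
- R. Giard, Y. De Castro, C. Marteau (2025). Gaussian Mixture Model with unknown diagonal covariances via continuous sparse regularization. arXiv:2509.12889.
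- R. Giard, Y. De Castro, R. Denis, C. Marteau (2026). Riemannian gradient descent for Gaussian mixture models with unknown diagonal covariances. arXiv:2609.30220.
- T. Hales (2005). A proof of the Kepler conjecture. *Ann. of Math.* 162.
- H. Nguyen, D. Le, A. Rinaldo, N. Ho (2026). On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.
- C. Poon, N. Keriven, G. Peyré (2023). The geometry of off-the-grid compressed sensing. *Found. Comput. Math.* 23.
- C. Poon, G. Peyré (2019). Multidimensional sparse super-resolution. *SIAM J. Math. Anal.* 51.
- J. Tropp (2004). Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory* 50.
- M. Viazovska (2017). The sphere packing problem in dimension 8. *Ann. of Math.* 185.
- M. Wainwright (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55.
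- P. Zhao, B. Yu (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7.

---

# Appendix

## A Proof of Proposition 4.1

In this section, implicit constants depend on the target and the model.

**Linear independence.** The Fourier transform of $\psi_x$ is a multiple of $\exp\big(-i\langle t,\xi\rangle-\frac12\sum_k(\sigma_k^2+\tau^2/2)\xi_k^2\big)$. The derivatives in $t_k$ and $w_k$ multiply it by $-i\xi_k$ and $\frac12-\sigma_k^2\xi_k^2$. Exponentials of polynomials with nonconstant pairwise differences are linearly independent over the polynomials. Hence features at distinct points and their first derivatives are linearly independent.

**Expansion of the residual.** Let $\Gamma_n=Y_n-\Psi\mu_{\vartheta^0}$. The reproducing property gives

$$\langle\Gamma_n,h\rangle=\frac1n\sum_i\big(h(X_i)-\mathbb Eh(X_1)\big),\qquad \mathbb E\|\Gamma_n\|^2\le\phi_\tau(0)/n.$$

A measure $\mu$ solves $(\mathcal P_\kappa)$ if and only if $r=Y_n-\Psi\mu$ satisfies $\langle r,\psi_x\rangle\le\kappa$ on $\mathcal X$, with equality on the support of $\mu$. All solutions share the same $r$.

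For $\mu=\mu_\vartheta$ with $\vartheta$ near $\vartheta^0$, optimality therefore implies

$$\langle r,\psi_{x_j}\rangle=\kappa,\qquad\langle r,\nabla\psi_{x_j}\rangle=0\qquad(j\le N).\tag{4}$$

At $(\vartheta,\kappa,\Gamma_n)=(\vartheta^0,0,0)$ we have $r=0$. The Jacobian of (4) in $\vartheta$ is then an invertible Gram matrix times an invertible diagonal matrix. By the implicit function theorem, for small $(\kappa,\Gamma_n)$ the system (4) has exactly one solution near $\vartheta^0$, and it depends smoothly on $(\kappa,\Gamma_n)$.

Let $\Pi$ be the orthogonal projection on $T$. To first order, $r-\Gamma_n\in T$, and (4) says that $\Pi r=\kappa p$. Thus

$$r=\kappa p+(I-\Pi)\Gamma_n+O(\kappa^2+\|\Gamma_n\|^2).\tag{5}$$

**Item 1.** Take the solution $\vartheta$ of (4) with $\kappa=\kappa_n$. With probability tending to one it exists and satisfies $|\vartheta-\vartheta^0|=O(\kappa_n)$. By (5), $r/\kappa_n\to p$ in probability. So $x\mapsto\langle r,\psi_x\rangle/\kappa_n$ converges to $\eta$ uniformly on $\mathcal X$, together with two derivatives.

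This function equals $1$ and has zero gradient at each $x_j$. With probability tending to one, it is strictly concave on fixed small balls around the $x_j^0$ and less than $1$ outside them. Then $\mu_\vartheta$ is a solution. Any other solution has the same residual and is supported on $\{x_j\}_j$, so it equals $\mu_\vartheta$ by linear independence.

**Item 2.** Suppose that $\mu_\vartheta$ solves $(\mathcal P_\kappa)$ with $\vartheta\in V$. By (4), $\kappa\le\|r\|\le\|\Gamma_n\|+O(\operatorname{diam}V)$. So $\kappa$ is small when $V$ and $\Gamma_n$ are, and (5) applies. The constraint $\langle r,\psi_{x^*}\rangle\le\kappa$ then gives

$$\tfrac12(\eta(x^*)-1)\,\kappa+\langle\Gamma_n,h\rangle\le O(\|\Gamma_n\|^2),\qquad h=(I-\Pi)\psi_{x^*}.$$

By linear independence $h\ne0$. As $h$ is continuous and square integrable, it is not constant. Since $f^0>0$, the variable $\sqrt n\langle\Gamma_n,h\rangle$ has a centered nondegenerate Gaussian limit, while $\sqrt n\|\Gamma_n\|^2\to0$ in probability.

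Dropping the positive term in $\kappa$ gives the bound $1/2$. Keeping it gives the limit $0$ when $\sqrt n\,\kappa_n\to\infty$. ∎

## B Proof of Lemma 4.2

**Derivatives of the kernel.** We take ordinary derivatives in the coordinates $(t,w)$ and measure them as multilinear forms for $\|\cdot\|_x$ and $\|\cdot\|_{x'}$. We claim that

$$\|\partial_1^i\partial_2^jK(x,x')\|\le C\bar K(x,x')\qquad(i\le1,\ j\le2).\tag{6}$$

Write $K=e^{-F}$ with $F=\sum_kF_k$, where

$$2F_k=(t_k'-t_k)^2G_k+\ln\cosh\ell_k,\qquad G_k=(e^{2w_k}+e^{2w_k'})^{-1}.$$

Derivatives of $G_k$ of order at most three are bounded by $CG_k$. Moreover $\sigma_k^2G_k\le1$ and $\sigma_k'^2G_k\le1$.

Weight each differentiation in $t_k$ by $\sigma_k$, and each one in $t_k'$ by $\sigma_k'$. The first derivatives of $F_k$ are then at most $C(|z_k|+z_k^2+|\tanh\ell_k|)$. Those of orders two and three are at most $C(1+z_k^2)$.

The $F_k$ depend on disjoint groups of four variables, so the higher derivatives of $F$ are block diagonal. Each of the first three derivatives of $F$ therefore has norm at most $C(1+|z|^2+\sum_k\tanh^2\ell_k)$. The chain rule gives (6).

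**Item 1.** Use a $\|\cdot\|_{x_j}$-orthonormal basis at each particle. The linear system for $(\alpha_j,\beta_j)_j$ has identity diagonal blocks and right-hand side $(1,0)_j$. By (6), its block $(i,j)$ has norm at most $C\bar K(x_i,x_j)$.

A Neumann series, for the maximum of the Euclidean norms of the blocks, gives

$$|\alpha_j-1|+\|\beta_j\|_{x_j}\le C\chi.\tag{7}$$

Item 1 follows from (2), (6) and (7).

**Item 2.** Normalize $x_i=0$, and let $\mathsf d=\mathsf d(0,x)\le1$. Then $\cosh w_k\le e$, so $\sigma_k\in[1/6,6]$. It follows that $t_k^2\le37z_k^2$ and $w_k^2\le C\ln\cosh w_k$. Every point $x'$ of the segment $[0,x]\subset\Omega$ thus satisfies $\mathsf d(0,x')^2\le37$ and $\|x\|_{x'}\le C\mathsf d$.

The function $\eta-K(x_i,\cdot)$ vanishes at $x_i$ together with its gradient. By (3), (6) and (7), its Hessian has norm at most $C\varepsilon_0$ on the segment. Taylor's formula gives

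$$\eta(x)\le e^{-\mathsf d^2/2}+C\varepsilon_0\mathsf d^2\le1-\mathsf d^2/3+C\varepsilon_0\mathsf d^2.$$

Choose $\varepsilon_0$ with $C\varepsilon_0\le1/12$. ∎

## C Proofs of the packing bounds

Normalize the reference point $x$ to $0$. Write $\mathsf d_j$, $K_j$, $\bar K_j$, $z_j$ and $b_j$ for the quantities attached to $(x,x_j)$. If $x\in\Omega$, all normalized scales satisfy $\sigma_{jk}\ge1/\rho$.

### C.1 Basic inequalities

Let $0<\theta\le1$ and $S_j=\{k:\sigma_{jk}<\theta\}$. Then

$$\mathsf d(x_i,x_j)^2\le\sum_{k\in S_i\cap S_j}\frac{(t_{ik}-t_{jk})^2}{\sigma_{ik}^2+\sigma_{jk}^2}+\frac3{\theta^2}\big(|z_i|^2+|z_j|^2\big)+2(b_i+b_j).\tag{8}$$

Indeed, Cauchy–Schwarz gives $(t_{ik}-t_{jk})^2\le(z_{ik}^2+z_{jk}^2)(2+\sigma_{ik}^2+\sigma_{jk}^2)$. Outside $S_i\cap S_j$ we have $\sigma_{ik}^2+\sigma_{jk}^2\ge\theta^2$, which yields the middle term. Convexity and $\cosh2\ell\le\cosh^4\ell$ give $\ln\cosh(\ell-\ell')\le2\ln\cosh\ell+2\ln\cosh\ell'$, which yields the last term.

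Now let the particles be $\Delta$-separated, and let $j\ne j_0$. Since $\mathsf d_{j_0}\le\mathsf d_j$, all scales of $x_j$ and $x_{j_0}$ are at least $\theta=e^{-\mathsf d_j^2}/2$. With this $\theta$, (8) gives

$$\Delta^2\le24\,\mathsf d_j^2e^{2\mathsf d_j^2}\le24\,e^{3\mathsf d_j^2}\qquad(j\ne j_0).\tag{9}$$

Finally, suppose that $x\in\Omega$ and $d\ln\rho\le\Delta^2/2$. The scale part of any squared semi-distance in $\Omega$ is at most $d\ln\rho$. In the original coordinates, the means are therefore $\sigma_{\min}\Delta$-separated. If $\mathsf d_j\le R$, then $t_j$ is within $\sqrt2\sigma_{\max}R$ of the mean of $x$. Comparing volumes,

$$\#\{j:\mathsf d_j\le R\}\le(1+3\rho R/\Delta)^d.\tag{10}$$

### C.2 Proof of Lemma 4.3

**Disjoint cylinders.** Apply (8) with $\theta=5R/\Delta$. Its last two terms are each at most $\Delta^2/4$. So for distinct $i,j\in J$,

$$\sum_{k\in S_i\cap S_j}\frac{(t_{ik}-t_{jk})^2}{\sigma_{ik}^2+\sigma_{jk}^2}\ge\frac{\Delta^2}2.\tag{11}$$

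In particular $S_i\cap S_j\ne\emptyset$. If some $S_j$ is empty, then $J=\{j\}$ and $P_j=1$, and we are done.

Otherwise, put $h_{jk}=\sigma_{jk}\Delta/(2\sqrt{m_j})$ and

$$B_j=\{y\in\mathbb R^d:|y_k-t_{jk}|<h_{jk}\ \text{for all }k\in S_j\}.$$

If $B_i$ and $B_j$ met, Cauchy–Schwarz would make each term of (11) smaller than $\frac{\Delta^2}4(\frac1{m_i}+\frac1{m_j})$. There are at most $\min(m_i,m_j)$ terms, which contradicts (11). Hence the $B_j$ are disjoint.

**Their probabilities.** Under $\mathcal N(0,16)$, the interval $(t-h,t+h)$ has probability at least $e^{-t^2/32}$ times that of $(-h,h)$, by symmetry. This is at least $ce^{-t^2/32}\min(1,h)$.

For $k\in S_j$ we have $\sigma_{jk}<1$, so $\sum_{k\in S_j}t_{jk}^2\le2R^2$. We also have $\sigma_{jk}\Delta<5R$, so

$$\min(1,h_{jk})\ge\frac{\sigma_{jk}\Delta}{5\sqrt{m_j+R^2}}.$$

Finally, $(m+R^2)^{m/2}\le(8m)^{m/2}\big(1+\frac{R^2}{8m}\big)^{m/2}\le(8m)^{m/2}e^{R^2/16}$.

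Together, these bounds show that $B_j$ has probability at least $e^{-R^2/8}P_j$ under $\mathcal N(0,16I_d)$, for a universal $c_0$. Summing over $j$ proves the lemma. ∎

### C.3 Proof of Proposition 4.4

Put $\Delta=AM\ge A$. We let $A\to\infty$, and every bound below is uniform in $s$, $d$, $\rho$ and the configuration. The assertion $\mathsf d_j>7$ follows from (9).

We choose a cutoff $D$ according to which term attains the minimum in (1).

- **Case I:** $M=\sqrt{\rho d}$. Put $D=\Delta/10$.
- **Case II:** $M^2=\rho\ln(\rho s)/\ln\rho$. Put $D^2=4\ln(As)\le8\ln A\,\ln(\rho s)$. As $\ln\rho\le\sqrt\rho$, we have $\Delta/(20D)\ge\rho^{1/4}$ for large $A$.
- **Case III:** $M=s$. Put $D^2=4\ln(As)=4\ln\Delta$. Then $\Delta/(20D)\ge\sqrt\Delta$ for large $A$.

In all cases $1\le D\le\Delta/10$.

**Particles with $\mathsf d_j>D$.** In Cases II and III, (3) bounds their contribution by $Cse^{-D^2/4}=C/A$.

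In Case I, for $R\ge\Delta/10$, the right side of (10) is at most $e^{3d\rho R/\Delta}\le e^{30R^2/A^2}$. Summing over integers $R$, the contribution is at most

$$C\sum_{R\ge\Delta/10}e^{30R^2/A^2-(R-1)^2/4},$$

which tends to $0$.

**Shells.** Split the other indices into

$$J_R=\{j\ne j_0:\mathsf d_j\le D,\ R-1\le|z_j|<R\},$$

for integers $1\le R\le2D$. Lemma 4.3 applies to each $J_R$.

A shell contains at most one index with $m_j=0$. By (3) and (9), such an index contributes at most $C\Delta^{-1/12}e^{-(R-1)^2/8}$. The sum of these terms over $R$ tends to $0$.

Now let $j\in J_R$ with $m_j\ge1$. The polynomial factor in $\bar K_j$ is at most

$$(1+R^2)^3\,8^{m_j}\Big(1+\sum_{k\notin S_j}\tanh^2w_{jk}\Big)^3.$$

The last factor, multiplied by $\prod_{k\notin S_j}(\cosh w_{jk})^{-1/2}$, is at most $C$. Also $(\cosh w_{jk})^{-1/2}\le\sqrt{2\sigma_{jk}}$. Hence

$$\bar K_j\le Ce^{-R^2/4}\prod_{k\in S_j}12\sqrt{\sigma_{jk}}.\tag{12}$$

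Each $k\in S_j$ satisfies $\cosh w_{jk}\ge1/(2\sigma_{jk})\ge\Delta/(20D)$. Since $b_j\le D^2$,

$$m_j\ln\frac\Delta{20D}\le D^2.\tag{13}$$

**Cases I and II.** We have $\rho m_j\le32M^2\ln A$. In Case I this follows from $m_j\le d$, and in Case II from (13).

As $\sigma_{jk}\ge1/\rho$, we have $\sqrt{\sigma_{jk}}\le\sqrt\rho\,\sigma_{jk}$. For large $A$, (12) therefore gives

$$\bar K_j\le Ce^{-R^2/4}P_j\Big(\frac{C\sqrt{\rho m_j}}\Delta\Big)^{m_j}\le C\frac{\sqrt{\ln A}}Ae^{-R^2/4}P_j.$$

By Lemma 4.3, the sum over $j$ and $R$ is at most $C\sqrt{\ln A}/A$.

**Case III.** Here (13) gives $m_j\le8$. So (12) yields

$$\bar K_j\le Ce^{-R^2/4}\sqrt{P_j}\Big(\frac{C\sqrt{m_j}}\Delta\Big)^{m_j/2}\le Ce^{-R^2/4}\sqrt{P_j/\Delta}.$$

By Cauchy–Schwarz and Lemma 4.3, the sum over $j$ and $R$ is at most $C\sqrt{s/\Delta}=C/\sqrt A$. ∎

## D Proof of Proposition 5.1

We give all particles unit scales, so that $\mathsf d(x_i,x_j)=|t_i-t_j|/\sqrt2$. By dilation invariance we may place $[\sigma_{\min},\sigma_{\max}]$ anywhere, keeping its ratio $\rho$. We use $[1/2,\rho/2]$ in construction 1 and $[\rho^{-1/2},\rho^{1/2}]$ in the others.

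**Construction 1.** Let $U=100q^2\le\rho/2$. Take for the means a maximal $q\sqrt{2m}$-separated subset of the centered ball of radius $U\sqrt m$ in $\mathbb R^m\times\{0\}$. Comparing volumes,

$$\Big(\frac U{\sqrt2q}\Big)^m\le N\le\Big(1+\frac{\sqrt2U}q\Big)^m\le(200q)^m.$$

Let $x^*$ have mean $0$, scale $U$ in the first $m$ coordinates, and scale $1$ in the others. Then $K(x^*,x_j)\ge(eU)^{-m/2}$ and $\bar K(x^*,x_j)\le(1+2m)^3K(x^*,x_j)$. In particular,

$$\sum_jK(x^*,x_j)\ge\Big(\frac U{2eq^2}\Big)^{m/2}\ge4.$$

At most $(2l+3)^m$ particles lie within semi-distance $(l+1)q\sqrt m$ of a given one. For large $q$, (3) gives

$$\chi\le C\sum_{l\ge1}(2l+3)^me^{-l^2q^2m/4}\le Ce^{-q^2m/8}.$$

So $\chi(1+2m)^3\to0$ as $q\to\infty$, uniformly in $m$. For $q\ge q_0$, Lemma 4.2(1) gives $\eta(x^*)\ge2$.

**Construction 2.** Let $N=\lfloor e^{m/100}\rfloor$. By Hoeffding's inequality, a Hamming ball of radius $0.4m$ contains at most a fraction $e^{-m/50}$ of $\{-1,1\}^m$. The greedy Gilbert–Varshamov procedure thus gives $N$ sign vectors at mutual Hamming distance at least $0.4m$.

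Scale them so that $|t_j|^2=3\ln N$, and pad them with zeros. Then

$$2.4\ln N\le\mathsf d(x_i,x_j)^2\le6\ln N,\qquad\chi\le(1+6\ln N)^3N^{-1/5}.$$

At $x^*=0$ we have $K(x^*,x_j)=N^{-3/4}$ and $\bar K(x^*,x_j)=(1+1.5\ln N)^3N^{-3/4}$. Lemma 4.2(1) gives $\eta(x^*)=N^{1/4}(1+o(1))$ as $m\to\infty$, uniformly in $d$. Also $\sqrt{2.4\ln N}\ge\sqrt m/7$ for large $m$.

**Construction 3.** It suffices to treat $d=1$. Indeed, multiplying the one-dimensional precertificate by the kernel $K(0,\cdot)$ of the other coordinates gives a function of the form (2) with the required values and gradients.

Take the means $\pm\epsilon$ and put $v=\sigma^2$. By (2),

$$v^{-1/4}\eta=H_g(t,v):=\int g(\xi)\,e^{it\xi-(1+v)\xi^2/2}\,d\xi,$$

where $g$ is a combination of the functions $\xi^le^{\pm i\epsilon\xi}$ with $l\le2$. Thus $(\partial_\xi^2+\epsilon^2)^3g=0$.

Let $\nu_\epsilon>0$ be the norm of $(g(0),\dots,g^{(5)}(0))$. By Grönwall's lemma, $|g|/\nu_\epsilon\le Ce^{C|\xi|}$ for $\epsilon\le1$. Every sequence $\epsilon\to0$ has a subsequence along which $g/\nu_\epsilon$ converges pointwise to a nonzero polynomial $g_0$. Along it, $H_g/\nu_\epsilon\to H_{g_0}$ uniformly.

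The function $H_g$ solves $\partial_vH=\frac12\partial_t^2H$. The interpolation conditions therefore give

$$H_g=1,\qquad\partial_tH_g=0,\qquad\partial_t^2H_g=-\tfrac12\qquad\text{at }(\pm\epsilon,1).$$

By Rolle's theorem, $\partial_t^2H_g(\cdot,1)$ vanishes in $(-\epsilon,\epsilon)$. So $|\partial_t^3H_g(\cdot,1)|\ge1/(4\epsilon)$ somewhere. As this derivative is at most $C\nu_\epsilon$, we get $\nu_\epsilon\to\infty$.

Suppose that $\eta\le1$ on the line $v=1/2$ along a sequence $\epsilon\to0$. Then $H_{g_0}(\cdot,1/2)\le0$ and $H_{g_0}(0,1)=0$. But $H_{g_0}(0,1)$ is a Gaussian average of $H_{g_0}(\cdot,1/2)$. That function must then vanish identically, which forces $g_0=0$, a contradiction.

Hence, for all small $\epsilon$, $\eta$ exceeds $1$ somewhere on the line $v=1/2$. This line lies in $\Omega$ because $\rho\ge2$. ∎

## E Proof of Theorem 3.2

Fix $d$ and $\lambda>0$, put $\Delta=\lambda\sqrt{8\pi\rho}$, and let $\rho\to\infty$. Constants may now depend on $d$ and $\lambda$.

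Consider any sequence of $\Delta$-separated configurations, with a common covariance unless $d=1$, and any sequence of points $x\in\Omega$. With the notation of Appendix C, we prove three properties.

- **(P1)** If $\mathsf d_i$ stays bounded for some index $i$, then $\sum_{j\ne i}\bar K_j\to0$.
- **(P2)** $\sum_j\bar K_j=O(1)$.
- **(P3)** If $\min_j\mathsf d_j\to\infty$, then $\limsup\sum_jK_j\le\max_{1\le m\le d}\mathsf c_m\lambda^{-m}$.

**Proof of (P1).** By (10), at most $O((\Delta R)^d)$ indices have $\mathsf d_j\le R$, for $R\geq1$. With (3), this gives

$$\sum_{j:\ \mathsf d_j>\Delta^{1/4}/3}\bar K_j\to0.\tag{14}$$

If $\mathsf d_i$ is bounded, the normalized scales of $x_i$ are at least some fixed $\theta\in(0,1]$. Then (8) gives $\Delta^2\le3\theta^{-2}(\mathsf d_i^2+\mathsf d_j^2)$ for all $j\ne i$. So (14) proves (P1).

**A Riemann sum.** As $\min_kh_k\to\infty$,

$$\sup\sum_j\exp\Big(-\sum_{k\le m}\frac{y_{jk}^2}{2h_k^2}\Big)\sim\mathsf c_m\prod_{k\le m}\sqrt{2\pi}\,h_k,\tag{15}$$

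where the supremum is over finite $2$-separated sets $\{y_j\}\subset\mathbb R^m$.

For the upper bound, tile $\mathbb R^m$ by cubes of side $L$, each containing at most $N_m(L)$ points. For the lower bound, repeat an optimal configuration of such a cube with period $L+2$, and truncate. Riemann sums give the constants $N_m(L)/L^m$ and $N_m(L)/(L+2)^m$. Letting $L\to\infty$ proves (15).

**(P2) and (P3) for a common covariance.** Here we normalize the particles, rather than $x$, to have unit scales. Let $x$ have mean $t$ and scales $\sigma_k\le\rho$. Put

$$y_j=\frac{\sqrt2(t_j-t)}\Delta,\qquad h_k=\frac{\sqrt{2(1+\sigma_k^2)}}\Delta,\qquad Q_k=\sqrt{\frac{2\sigma_k}{1+\sigma_k^2}}\le1.$$

The $y_j$ are $2$-separated, $z_{jk}=y_{jk}/h_k$, and

$$K_j=e^{-|z_j|^2/2}\prod_kQ_k,\qquad\sqrt{2\pi}\,Q_kh_k=\frac1\lambda\sqrt{\frac{\sigma_k}\rho}\le\frac1\lambda.\tag{16}$$

A cube of side $1/\sqrt d$ contains at most one $y_j$. Therefore

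$$\sum_j\bar K_j\le C\Big(\prod_kQ_k\Big)\sum_je^{-|z_j|^2/4}\le C\prod_kQ_k(1+h_k)=O(1).\tag{17}$$

This is (P2).

For (P3), pass to a subsequence along which each $\sigma_k$ and each $h_k$ is either bounded or tends to infinity. If some $\sigma_k\to\infty$ with $h_k$ bounded, the last product in (17) tends to $0$, and we are done.

Otherwise let $S=\{k:h_k\to\infty\}$, so that $h_k=O(1/\Delta)$ for $k\notin S$. Discard the indices with $|y_{jk}|>\Delta^{-1/2}$ for some $k\notin S$. For them $|z_j|\to\infty$ uniformly, so by (17) they contribute $o(1)$ to $\sum_jK_j$.

If $S=\emptyset$, at most one index remains, and its term tends to $0$ by hypothesis. If $|S|=m\ge1$, the remaining $y_j$ have $(2-o(1))$-separated projections on $\mathbb R^S$. By (15) and (16), they contribute at most $\mathsf c_m\lambda^{-m}+o(1)$.

**(P2) and (P3) for $d=1$ and arbitrary variances.** Normalize $x=0$, and put $\Delta'=(\Delta^2-\ln\rho)^{1/2}\sim\Delta$. Separation gives $|t_i-t_j|\ge\Delta'(\sigma_i+\sigma_j)/\sqrt2$. So the open intervals $I_j$ with center $t_j$ and length $\sqrt2\Delta'\sigma_j$ are disjoint.

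For $\sigma_j\le1$ we have $\bar K_j\le C\sqrt{\sigma_j}\,e^{-t_j^2/8}$. We split the particles into three groups.

- *Scales $\sigma_j\le\Delta^{-5/4}$.* Since $\sigma_j\ge1/\rho$, we have $\sqrt{2\sigma_j}\le\sqrt\rho\,|I_j|/\Delta'$. Also $K_j\le\sqrt{2\sigma_j}\,e^{-t_j^2/(2+2\sigma_j^2)}$. The lengths $|I_j|$ tend to $0$ uniformly. Riemann sums give $\sum\bar K_j=O(1)$ and $\sum K_j\le\sqrt{2\pi\rho}/\Delta+o(1)=\mathsf c_1/\lambda+o(1)$.
- *Scales $\Delta^{-5/4}<\sigma_j\le\Delta^{-3/4}$.* The means are $c\Delta^{-1/4}$-separated, so $\sum\bar K_j\le C\Delta^{-3/8}\Delta^{1/4}\to0$.
- *Scales $\sigma_j>\Delta^{-3/4}$.* By (8) with $\theta=\Delta^{-3/4}$, at most one of these particles has $\mathsf d_j\le\Delta^{1/4}/3$. Its term is bounded, and tends to $0$ under the hypothesis of (P3). The others are covered by (14).

Adding the three groups proves (P2) and (P3).

**Conclusion.** By (P1), $\chi\to0$, and the hypothesis of Lemma 4.2(2) holds for all $i$ when $\rho$ is large. By (P2) and Lemma 4.2(1),

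$$\eta(x)=\sum_jK(x,x_j)+o(1),\tag{18}$$

uniformly in the configuration and in $x\in\Omega$. Put $\lambda_d=\max_{m\le d}\mathsf c_m^{1/m}$.

Let $\lambda>\lambda_d$. Lemma 4.2(2) handles the points within semi-distance $1$ of a particle. For any sequence of other points, pass to a subsequence on which $\min_j\mathsf d_j$ is bounded or tends to infinity. In the first case, (P1) and (18) give $\limsup\eta(x)\le e^{-1/2}$. In the second, (P3) and (18) give $\limsup\eta(x)<1$. By Proposition 4.1(1), all targets under consideration are exactly recoverable for large $\rho$.

Let $\lambda<\lambda_d$, and choose $m\le d$ with $\mathsf c_m>\lambda^m$. Give all particles the scales $(1+1/\rho)\sigma_{\min}$. Let $x^*$ have mean $0$, scale $\sigma_{\max}$ in the first $m$ coordinates, and the scale of the particles in the others. Choose the $y_j\in\mathbb R^m\times\{0\}$ asymptotically optimal in (15).

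Then (16) and (18) give $\eta(x^*)\to\mathsf c_m\lambda^{-m}>1$. By Proposition 4.1(2), these targets are not exactly recoverable for large $\rho$. Letting $\lambda\to\lambda_d$ from both sides proves the theorem. ∎
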